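# A second-order maximum principle off a set of times of dimension 1/2, for smooth mean-field drift control with compact control set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized mean-field control problems whose diffusion coefficient is uncontrolled and may degenerate. The pointwise second-order inequality stated by Guo and Xiong is false in general. We replace it by a pathwise inequality and a two-particle inequality. Suppose that the control set is compact, the coefficients are twice differentiable in the state and the law, and the drift and running cost are differentiable in time. Then each inequality holds, for a suitable minimizer of the Hamiltonian, at all times outside a set of Hausdorff dimension at most 1/2. In the two-particle inequality the minimizer may be randomized. For the pathwise inequality the value 1/2 is attained.

The proof rests on two estimates that need neither compactness nor time regularity. After localization, the times at which control values within $\varepsilon$ of minimizing the Hamiltonian violate either inequality by a fixed amount have measure $O(\varepsilon)$, with exponential tails in the pathwise case. The optimal control is not assumed to be singular.

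## 1. Introduction

Let the state of a controlled system satisfy

$$dX^v_t=b(t,X^v_t,\mathcal L(X^v_t),v_t)\,dt+\sigma(t,X^v_t,\mathcal L(X^v_t))\,dB_t,\qquad X^v_0=x_0\in\mathbb R^n,\tag{1.1}$$

where $\mathcal L(\xi)$ is the law of $\xi$, and let the cost be

$$J(v)=\mathbb E\Big[\int_0^Th(t,X^v_t,\mathcal L(X^v_t),v_t)\,dt+\Phi(X^v_T,\mathcal L(X^v_T))\Big].\tag{1.2}$$

Controls take values in a set $U\subset\mathbb R^l$, which need not be convex. Throughout, $u$ is an admissible control minimizing $J$.

The stochastic maximum principle says that $u_t$ minimizes the Hamiltonian $H$ for almost every $t$. Its general form is due to Peng [15], and its mean-field form to Buckdahn, Li and Ma [2]. Second-order conditions are needed when the minimizer is not unique, that is, when the control is *singular*.

For deterministic systems, see Gabasov and Kirillova [10] and Lou [14]. Tang [18] treated stochastic systems with uncontrolled diffusion. Zhang and Zhang [19], and Frankowska, Zhang and Zhang [9], obtained pointwise conditions for controlled diffusion under Malliavin regularity assumptions.

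For (1.1)–(1.2), Guo and Xiong [11, Theorem 3.2] assert that a singular optimal control satisfies, for almost every $t$,

$$\Delta H_x(t;v)\cdot\Delta b(t;v)+\tilde{\mathbb E}[\Delta H_\mu(t;v)\cdot\Delta\tilde b(t;v)]+\Delta b(t;v)^\top P_t\Delta b(t;v)\ge0\quad\text{a.s.}\tag{1.3}$$

Here $\Delta$ is the increment from $u_t$ to $v$, a tilde marks an independent copy, and $P$ is a second-order adjoint process. Later mean-field work includes [1, 12]. Inequality (1.3) needs a correction.

**Example 1.1.** Let $U=[-1,1]$, $x_0=0$, $\Phi=0$, and

$$dX^1_t=v_t\cos(X^2_t)\,dt,\qquad dX^2_t=dB_t,\qquad h=v\cos(x_2)\sin\Big(\int y_1\,\mu(dy)\Big).$$

The hypotheses of [11] hold. Since $J(v)=1-\cos\mathbb E X^1_T$, the control $u=0$ is optimal. All adjoint processes vanish, and $\Delta H(t;v)=0$ for every $v$. The left side of (1.3) equals $v^2e^{-t/2}\cos B_t$. For $t>0$ and $v\ne0$, this is negative with positive probability. ∎

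The pointwise conditions in the works above are asserted for almost every time. They say nothing when the Hamiltonian has several minimizers only on a null set of times, as in the next example.

**Example 1.2.** Let $U=\{-1,1\}$, $dX_t=v_t\,dt+dB_t$, $X_0=0$ and $J(v)=-\frac12\mathbb EX_T^2$. The feedback $u=\operatorname{sgn}X$ is optimal. At every zero of $X$, both control values minimize the Hamiltonian and the second-order inequality fails for both. These times form a set of dimension 1/2. The proofs are in Remark 1. ∎

We show that this is the largest possible dimension. We first replace (1.3) by a pathwise inequality and a two-particle inequality. Our main result, Theorem 3.2, concerns compact $U$ and coefficients that are also regular in time. It shows that each inequality holds outside a set of times of $\sigma$-finite $\frac12$-dimensional Hausdorff measure. Since $u$ can be changed on a null set of times, the statement refers to a suitable minimizer of the Hamiltonian, which may be randomized in the two-particle case.

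The main step is Theorem 3.4, which holds under assumptions of the type used in [11]. After localization, it bounds by $O(\varepsilon)$ the time during which nearly minimizing control values violate either inequality by a fixed amount. The corrected form of (1.3), and Tang's inequality, follow as $\varepsilon\to0$. Measure bounds of this shape are imposed as hypotheses in bang-bang control [4]. Second-order optimality is used to prove nondegeneracy of switching functions for elliptic problems in [8]. We know of no published counterpart of Theorems 3.2 and 3.4 for stochastic systems. We do not treat controlled diffusion.

The two-particle estimate is the delicate part. Its analogue for differential equations in a Hilbert space is false (Remark 3), so lifting the problem to $L^2(\Omega)$ does not suffice. We assign each particle one type of perturbation, and we predict from the past how often each type will be available. The prediction lemma is an idea of Drucker [6] and of Qiao and Valiant [16]. The adjoint equation on a product space that we use was introduced by Spille and Stannat [17] in a proof of the first-order principle.

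Section 2 collects preliminaries, and Section 3 states the results. Sections 4 and 5 estimate the perturbed state and expand the cost. Section 6 proves the theorems and discusses sharpness.

## 2. Preliminaries

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, with augmented filtration $(\mathcal F_t)$ and $\mathcal F=\mathcal F_T$. For $t>0$, the $\sigma$-field $\mathcal F_t$ is atomless and equals $\mathcal F_{t-}$. Tildes and bars denote copies on independent copies of $\Omega$. We write $|E|$ for the Lebesgue measure of a set of times, $\mathcal H^{1/2}$ for Hausdorff measure, and $|\mu|_2^2=\int|y|^2\mu(dy)$.

Derivatives in the measure variable are Lions derivatives [3, Chapter 5]. Suppose that $\phi(x,\mu)$ has derivatives $\phi_x$ and $\phi_\mu(y)$, and that these have bounded continuous derivatives in all their variables. For $X,Z\in L^2$, the function $f(\lambda)=\phi(X+\lambda Z,\mathcal L(X+\lambda Z))$ then satisfies

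$$\begin{aligned}
f'&=\phi_xZ+\tilde{\mathbb E}[\phi_\mu\tilde Z],\\
f''&=\phi_{xx}(Z,Z)+2\tilde{\mathbb E}\phi_{x\mu}(Z,\tilde Z)+\tilde{\mathbb E}\phi_{y\mu}(\tilde Z,\tilde Z)+\tilde{\mathbb E}\bar{\mathbb E}\phi_{\mu\mu}(\tilde Z,\bar Z).
\end{aligned}\tag{2.1}$$

The derivatives are evaluated at $X+\lambda Z$, its law and its copies.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\Omega;\mathbb R^n)$. A random matrix acts by multiplication. A matrix *kernel* $R(\omega,\tilde\omega)$ acts by $RY=\tilde{\mathbb E}[R\tilde Y]$, and its adjoint is $R^*(\omega,\tilde\omega)=R(\tilde\omega,\omega)^\top$. Products mean compositions. A square-integrable kernel defines a Hilbert–Schmidt operator, which is compact.

**Lemma 2.1.** *Let $s>0$, and let $\pi_1,\dots,\pi_m\ge0$ be $\mathcal F_s$-measurable with sum $1$. There is a sequence of $\mathcal F_s$-measurable partitions $(A_1,\dots,A_m)$ of $\Omega$ along which $1_{A_c}\to\pi_c$ weakly in $L^2$ for every $c$.*

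*Proof.* We use the form of Lyapunov's theorem in [7]. Given finitely many integrable $\xi_j$, it provides a partition with $\mathbb E[1_{A_c}\xi_j]=\mathbb E[\pi_c\xi_j]$ for all $c,j$. Apply it to the initial segments of a dense sequence in $L^2(\mathcal F_s)$. ∎

For sets of times, $E<E'$ means that every point of $E$ precedes every point of $E'$. The next lemma is a Hilbert space form of the prediction argument of [6, 16].

**Lemma 2.2.** *Let $E\subset[0,T]$ have positive measure, and let $e$ be a measurable map from $E$ to the unit ball of a separable Hilbert space. For integers $N,n_0\ge1$, there are subsets $E_0<\dots<E_N$ of $E$ with a common measure $\lambda\ge(N+1)^{-n_0}|E|$ such that the means $f_i=\lambda^{-1}\int_{E_i}e$ satisfy*

$$\|f_i-f_0\|^2\le2(N+1)/n_0.$$

*Proof.* Divide $E$ into $(N+1)^k$ consecutive sets of equal measure, for $k=0,\dots,n_0$. Under normalized Lebesgue measure, the conditional means of $e$ form a martingale of norm at most $1$. Its increments are orthogonal, so one of them has squared norm at most $1/n_0$. Hence some set, with mean $f$, has $N+1$ children whose means satisfy $\sum_i\|f_i-f\|^2\le(N+1)/n_0$. Take these children. ∎

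## 3. Formulation of the problem and the main results

An admissible control is a progressively measurable $U$-valued process with $\sup_t\mathbb E|v_t|^8<\infty$.

**Hypothesis 3.1.** The functions $b,\sigma,h,\Phi$ have the first and second derivatives in $(x,\mu)$ described in Section 2. The functions and these derivatives are Borel, and are jointly continuous in the variables other than $t$. Moreover:

1. All second derivatives, and the first derivatives of $b$ and $\sigma$, are bounded.
2. $|b|+|\sigma|+|h_x|+|\Phi_x|+|h_\mu(y)|+|\Phi_\mu(y)|\le C(1+|x|+|y|+|\mu|_2+|v|)$.
3. $|h|+|\Phi|\le C(1+|x|^2+|\mu|_2^2+|v|^8)$.

This hypothesis is always in force. The next one is used only for Theorem 3.2.

**Hypothesis 3.2.** The set $U$ is compact. The functions $b,h$ are differentiable in $t$, with $|\partial_tb|+|\partial_th|\le C(1+|x|^2+|\mu|_2^2)$. These two functions, their time derivatives and their derivatives from Hypothesis 3.1 are jointly continuous in all variables, including $t$.

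Write $X=X^u$ and $\mu_t=\mathcal L(X_t)$. Let $\sigma^1,\dots,\sigma^d$ be the columns of $\sigma$, and put $\sigma^0=b$. Set

$$H(t,x,\mu,v)=p_t\cdot b+\sum_{j=1}^dq^j_t\cdot\sigma^j+h.$$

To treat the running and terminal costs together, put

$$\Psi_t(x,\mu)=H(t,x,\mu,u_t)\ \ (t<T),\qquad\Psi_T=\Phi,\qquad\nu=dt+\delta_T.$$

An argument $(t)$ means evaluation along the optimal pair, and $\Delta\phi(t;v)=\phi(t,X_t,\mu_t,v)-\phi(t)$. The first-order adjoint equation is

$$-dp_t=\{\Psi_x(t)+\tilde{\mathbb E}[\tilde\Psi_\mu(t)(X_t)]\}dt-q_t\,dB_t,\qquad p_T=\Psi_x(T)+\tilde{\mathbb E}[\tilde\Psi_\mu(T)(X_T)].\tag{3.1}$$

Let $A^j_t=\sigma^j_x(t)$. Let $\mathbb A^j_t$ be the sum of $A^j_t$ and the operator with kernel $\sigma^j_\mu(t)(\tilde X_t)$. Let the matrix $F_t$ and the kernel $\hat F_t$ be the self-adjoint parts of

$$\Psi_{xx}(t)+\tilde{\mathbb E}[\tilde\Psi_{y\mu}(t)(X_t)]\quad\text{and}\quad2\Psi_{x\mu}(t)(\tilde X_t)+\bar{\mathbb E}[\bar\Psi_{\mu\mu}(t)(X_t,\tilde X_t)].$$

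Thus $\mathbb Ef''(0)=\langle Z,(F_t+\hat F_t)Z\rangle$ when (2.1) is applied to $\Psi_t$ at $X_t$. With sums over $j=1,\dots,d$, put

$$\mathscr L(A;P,Q)=A^{0*}P+PA^0+\sum_j(A^{j*}PA^j+A^{j*}Q^j+Q^jA^j).$$

The second-order adjoint equations, the second of which is posed on $\Omega\times\tilde\Omega$ (compare [17]), are

$$-dP=\{\mathscr L(A;P,Q)+F\}dt-\sum_jQ^jdB^j,\qquad P_T=F_T,\tag{3.2}$$

$$\begin{aligned}
-dR={}&\Big\{\mathbb A^{0*}R+R\mathbb A^0+\sum_j(\mathbb A^{j*}Q_1^j+Q_2^j\mathbb A^j)+\mathscr L(\mathbb A;P,Q)-\mathscr L(A;P,Q)+\hat F\Big\}dt\\
&-\sum_j(Q_1^jdB^j+Q_2^jd\tilde B^j),\qquad R_T=\hat F_T.
\end{aligned}\tag{3.3}$$

Every term of $\mathscr L(\mathbb A;P,Q)-\mathscr L(A;P,Q)$ contains a bounded kernel, so this difference is a square-integrable kernel. The three equations therefore have square-integrable data, and their generators are Lipschitz in $L^2$, uniformly in time. The usual contraction argument gives unique solutions. The processes $p,P,R$ are continuous with square-integrable suprema, and the martingale integrands are square integrable. By uniqueness, $P$ and $R$ are self-adjoint.

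Define

$$S(t;v)=\Delta H_x(t;v)+P_t\Delta b(t;v),\qquad\Sigma(t;v)=\Delta H_\mu(t;v)(\tilde X_t)+R_t(\omega,\tilde\omega)^\top\Delta b(t;v).$$

An *$N$-tuple* is a list $\alpha=(a_i,v_i)_{i\le N}$ of weights $a_i\in[0,1]$ and entries $v_i\in U$. It describes $N$ consecutive spikes. Let $\chi_{ij}$ equal $2$ for $j<i$, $1$ for $j=i$ and $0$ for $j>i$. The *pathwise form* and, for random $\alpha$, the *two-particle form* are

$$\mathcal D_t(\alpha)=\sum_{i,j}\chi_{ij}a_ia_j\,S(t;v_i)\cdot\Delta b(t;v_j),$$

$$\mathcal C_t(\alpha)=\mathbb E\mathcal D_t(\alpha)+\sum_{i,j}\chi_{ij}\,\mathbb E\tilde{\mathbb E}\big[a_i\tilde a_j\,\Sigma(t;v_i)\cdot\Delta\tilde b(t;\tilde v_j)\big].$$

For $\alpha=(1,v)$, the form $\mathcal D_t$ consists of the first and third terms of (1.3), with $P$ given by (3.2). The form $\mathcal C_t$ is the expectation of all three terms, plus a term containing $R$.

**Definition 3.1.** Let $U_t(\omega)$ be the set of minimizers over $U$ of

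$$g_t(v)=p_t\cdot b(t,X_t,\mu_t,v)+h(t,X_t,\mu_t,v).$$

For $w\in U$, obtain $\mathcal D^w_t$ from $\mathcal D_t$ by replacing $u_t$ with $w$ in the increments $\Delta$. The state and the adjoint processes are unchanged.

A *randomized minimizer* at time $t$ is an $\mathcal F_t$-measurable probability kernel $\mathfrak m(\omega,dw)$ carried by $U_t(\omega)$. For an $\mathcal F_t\otimes\mathcal B(U)$-measurable tuple, define $\mathcal C^{\mathfrak m}_t$ by the same replacement, taking expectations under $\mathbb P\otimes\mathfrak m$ and an independent copy of it.

Our main result is the following.

**Theorem 3.2.** *Assume Hypotheses 3.1 and 3.2, and let $u$ be optimal.*

*(i) Almost surely, there is a set $\mathcal E(\omega)\subset[0,T]$ of $\sigma$-finite $\mathcal H^{1/2}$-measure with the following property. For every $t\notin\mathcal E(\omega)$, some $w\in U_t$ satisfies*

$$\mathcal D^w_t(\alpha)\ge0\quad\text{for all tuples }\alpha\text{ with entries in }U_t.$$

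*(ii) There is a deterministic set $\mathcal E'\subset[0,T]$ of $\sigma$-finite $\mathcal H^{1/2}$-measure with the following property. For every $t\notin\mathcal E'$, some randomized minimizer $\mathfrak m$ satisfies*

$$\mathcal C^{\mathfrak m}_t(\alpha)\ge0\quad\text{for all }\mathcal F_t\otimes\mathcal B(U)\text{-measurable tuples with entries in }U_t.$$

*In particular, both sets have Hausdorff dimension at most $1/2$. In (i), this bound is attained.*

The estimates behind this theorem require a localization. Let $\varpi$ be the square-integrable process constructed in Lemma 5.1, which depends only on the coefficients and on $u$. Set

$$W_t=\Big(\mathbb E\Big[\int\varpi^2d\nu\,\Big|\,\mathcal F_t\Big]\Big)^{1/2},\qquad\Lambda_t=\max_{r\le t}\big(|X_r|+|p_r|+|P_r|+(\tilde{\mathbb E}|R_r|^2)^{1/2}+W_r\big).$$

The process $\Lambda$ is finite, continuous, adapted and nondecreasing.

**Definition 3.3.** A tuple is *$(\varepsilon,M)$-singular* at $(t,\omega)$ if every $i$ with $a_i>0$ satisfies

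$$\Delta H(t;v_i)<\varepsilon,\qquad|v_i|+|u_t|+\Lambda_t<M.\tag{3.4}$$

**Theorem 3.4.** *Assume Hypothesis 3.1, and let $u$ be optimal. For $N\ge1$, $M<\infty$ and $\delta>0$, there is a constant $C$ such that the following hold for all $\varepsilon>0$.*

*(i) Let $L_\varepsilon(\omega)$ be the measure of the set of times at which some $(\varepsilon,M)$-singular $N$-tuple has $\mathcal D_t(\alpha)<-\delta$. Then*

$$\mathbb E\exp\big(L_\varepsilon/(C\varepsilon)\big)\le2.$$

*(ii) Let $\mathcal T_\varepsilon$ be the set of times at which some $\mathcal F_t$-measurable, almost surely $(\varepsilon,M)$-singular $N$-tuple has $\mathcal C_t(\alpha)<-\delta$. Then*

$$|\mathcal T_\varepsilon|\le C\varepsilon.$$

*If $U$ is bounded, (ii) also holds with $M=\infty$.*

Letting $\varepsilon\to0$ gives the corrected form of (1.3).

**Corollary 3.5.** *Under Hypothesis 3.1, there is a set $I_0\subset[0,T]$ of full measure such that, for each $t\in I_0$:*

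1. *Almost surely, $\Delta H(t;\cdot)\ge0$, and $\mathcal D_t(\alpha)\ge0$ for all tuples whose entries satisfy $\Delta H(t;v_i)=0$.*
2. *$\mathcal C_t(\alpha)\ge0$ for all $\mathcal F_t$-measurable tuples with $\Delta H(t;v_i)=0$ and $\mathbb E|v_i|^8<\infty$.*

## 4. Quantitative analysis of the perturbed state

A *perturbation of level $M$* is a progressively measurable process $(a_t,v_t)$ in $[0,1]\times U$ such that $|v_t|+|u_t|+\Lambda_t<M$ whenever $a_t>0$. We take $v_t=u_t$ where $a_t=0$. Constants $C$ may depend on the problem, on $u$, on $M$ and on moment exponents, but not on the perturbation. On $\{a_t>0\}$,

$$|\Delta b|+|\Delta H_x|+|S|+\tilde{\mathbb E}|\Delta H_\mu(\tilde X_t)|^2+\tilde{\mathbb E}|\Sigma|^2\le C\quad\text{at }(t;v_t).\tag{4.1}$$

Let $X'$ solve (1.1) with drift $(1-a_t)b(\cdot,u_t)+a_tb(\cdot,v_t)$, and let $\mu'_t$ be its law. Define $J'$ with the same mixture of running costs. The first lemma is the classical chattering argument, used for second-order conditions in [14].

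**Lemma 4.1.** $J'\ge J(u)$.

*Proof.* Put $a^k_t=1\{kt-\lfloor kt\rfloor<a_t\}$. For each $\omega$, we have $a^k\to a$ weakly* in $L^\infty(0,T)$. For simple functions this is periodic averaging, and the general case follows by approximation from above and below.

Let $v^k$ equal $v$ where $a^k=1$ and $u$ elsewhere. This control is admissible. The process

$$e^k_t=\int_0^t(a^k_r-a_r)\{b(r,X'_r,\mu'_r,v_r)-b(r,X'_r,\mu'_r,u_r)\}dr$$

tends to zero almost surely for each $t$. It is dominated by a square-integrable variable, uniformly in $k$ and $t$. Gronwall's inequality gives

$$\mathbb E|X^{v^k}_t-X'_t|^2\le C\,\mathbb E|e^k_t|^2+C\int_0^t\mathbb E|e^k_r|^2dr\longrightarrow0,$$

boundedly in $t$. The growth bounds on the derivatives of $h$ and $\Phi$, together with the weak* convergence applied to the running cost, give $J(v^k)\to J'$. ∎

Set $Z=X'-X$, $\beta_t=a_t\Delta b(t;v_t)$ and $y_t=\int_0^t\beta_rdr$. Let

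$$dY=(\mathbb A^0Y+\beta)dt+\sum_j\mathbb A^jY\,dB^j,\qquad Y_0=0.$$

**Lemma 4.2.** *Suppose that $a$ vanishes outside $[s,s+\theta]\times A$, where $A\in\mathcal F_s$ and $\theta\le1$, and that $\int_0^Ta_tdt\le\ell$ for a constant $\ell$. Put $\zeta=1_A+\mathbb P(A)$ and $[\xi]_k=(\mathbb E[\sup_t|\xi_t|^k\mid\mathcal F_s])^{1/k}$. For every $k\ge2$,*

$$[Z]_k+[Y]_k\le C\ell\zeta,\qquad[Z-Y]_k\le C\ell^2\zeta,\qquad[(Y-y)1_{[0,s+\theta]}]_k\le C\sqrt\theta\,\ell\zeta.$$

*Proof.* Suppose that $\xi$ vanishes on $[0,s]$ and that

$$\xi_t=f_t+\int_s^t\xi^0_rdr+\int_s^t\xi^1_rdB_r,\qquad|\xi^0|+|\xi^1|\le C(|\xi|+\mathbb E|\xi|).$$

The conditional Burkholder–Davis–Gundy and Gronwall inequalities give

$$[\xi1_{[0,t]}]_k\le C[f]_k+C\Big(\int_s^t(\mathbb E|\xi_r|)^kdr\Big)^{1/k}.$$

Taking expectations and applying Gronwall's inequality again yields $\mathbb E|\xi_t|\le C\,\mathbb E([f]_k)$. Hence

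$$[\xi]_k\le C\big([f]_k+\mathbb E([f]_k)\big).\tag{4.2}$$

This applies to $Z$ and to $Y$ with $f=y$. Since $|y|\le C\ell1_A$, the first bound follows. The third follows from the first and the equation for $Y$.

By (2.1), the drift of $Z$ is

$$\mathbb A^0Z+\beta+O(|Z|^2+\mathbb E|Z|^2)+a\,O(|Z|+\mathbb E|Z|),$$

and its diffusion coefficients are $\mathbb A^jZ+O(|Z|^2+\mathbb E|Z|^2)$. Let $f$ be the sum of the integrals of these error terms. Since $\zeta\le2$ and $\mathbb E\zeta\le2\zeta$, the first bound with exponent $2k$ gives $[f]_k\le C\ell^2\zeta$. Now apply (4.2) to $Z-Y$. ∎

## 5. Expansion of the cost functional

We need an expansion whose error is proportional to the probability of the event on which the control is changed. For $\xi\in L^6$, put

$$\mathcal R_t(\xi)=\mathbb E\Big[\Psi_t(X_t+\xi,\mathcal L(X_t+\xi))-\Psi(t)-\Psi_x(t)\cdot\xi-\tilde{\mathbb E}[\Psi_\mu(t)(\tilde X_t)\cdot\tilde\xi]\Big].$$

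**Lemma 5.1.** *There is a nonnegative $\varpi\in L^2(\nu\otimes\mathbb P)$, and for each $\eta>0$ a constant $C_\eta$, such that for $\nu$-almost every $t$, all $\xi,\xi'\in L^6$ and all $\kappa>0$,*

$$\big|\mathcal R_t(\xi)-\tfrac12\langle\xi,(F_t+\hat F_t)\xi\rangle\big|\le\mathbb E[\varpi_t(\eta|\xi|^2+C_\eta|\xi|^3)],$$

$$|\langle\xi,(F_t+\hat F_t)\xi'\rangle|\le C\,\mathbb E[\varpi_t(\kappa|\xi|^2+\kappa^{-1}|\xi'|^2)].$$

*Proof.* Put $w^0_t=1+|p_t|+|q_t|$ for $t<T$, and $w^0_T=1$. Let $o_t(r)$ be the largest oscillation of the second derivatives of the coefficients, at control value $u_t$, on the open ball of radius $r$ about $(X_t,\mu_t,\tilde X_t,\bar X_t)$. It is measurable by separability, it is bounded, and it tends to zero with $r$.

Choose $r_j>0$ such that $w^0o(r_j)$ has norm at most $4^{-j}$ in $L^2(\nu\otimes\mathbb P^{\otimes3})$. Then $w^1=w^0+\sum_j2^jw^0o(r_j)$ belongs to this space.

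Let $\varrho=|\xi|+|\tilde\xi|+|\bar\xi|+\|\xi\|_{L^2}$. Along the segment from $X_t$ to $X_t+\xi$, the second derivatives change by at most $o_t(r_j)+C\varrho/r_j$. By (2.1) and Taylor's formula, the left side of the first inequality is at most

$$C\,\mathbb E\tilde{\mathbb E}\bar{\mathbb E}\big[w^1_t(2^{-j}\varrho^2+\varrho^3/r_j)\big].$$

Let $\varpi_t$ be the sum of the mean of $w^1_t$ and of the three functions on $\Omega$ obtained by integrating out two of its three variables. Taking $j$ large proves the first inequality.

The second follows from $|F_t|\le C(w^0_t+\mathbb Ew^0_t)$, $|\hat F_t|\le C(w^0_t+\tilde w^0_t+\mathbb Ew^0_t)$ and $\varpi_t\ge w^0_t+\mathbb Ew^0_t$. ∎

**Lemma 5.2.** *For $M<\infty$ and $\eta>0$, there is $\theta>0$ with the following property. Let a perturbation of level $M$ vanish outside $[s,s+\theta]\times A$, where $A\in\mathcal F_s$, and let $\int_0^Ta_tdt\le\ell$. Then*

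$$\mathbb E\int_0^Ta_t\Big\{\Delta H(t;v_t)+S(t;v_t)\cdot y_t+\tilde{\mathbb E}[\Sigma(t;v_t)\cdot\tilde y_t]\Big\}dt\ge-\eta\,\ell^2\,\mathbb P(A).\tag{5.1}$$

*Proof.* We may assume $\ell\le\theta\le1$. Since $\Lambda$ is nondecreasing, we may replace $A$ by $A\cap\{\Lambda_s<M\}$. Then $\mathbb E[W_s\zeta^k]\le C\,\mathbb P(A)$ for $k=2,3$. The conditional Cauchy–Schwarz inequality gives

$$\mathbb E\int\varpi_t|\xi_t|^k\nu(dt)\le C\,\mathbb E\big(W_s[\xi]_{2k}^k\big).\tag{5.2}$$

Itô's formula for $p\cdot Z$ and Fubini's theorem yield the identity

$$J'-J(u)=\mathbb E\int_0^Ta_t\{H(t,X'_t,\mu'_t,v_t)-H(t,X'_t,\mu'_t,u_t)\}dt+\int\mathcal R_t(Z_t)\,\nu(dt).\tag{5.3}$$

The expression in braces does not contain $q$. On $\{a_t>0\}$, by (2.1) and (4.1), it equals

$$\Delta H+\Delta H_x\cdot Y+\tilde{\mathbb E}[\Delta H_\mu\cdot\tilde Y]+O\big(|Z|^2+\mathbb E|Z|^2+|Z-Y|+\|Z-Y\|_{L^2}\big).$$

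By Lemma 4.2, the error contributes at most $C\ell^3\mathbb P(A)$ to (5.3).

For the last term of (5.3), apply the first inequality of Lemma 5.1 to $Z$, with parameter $\eta'$. Apply the second to $Z+Y$ and $Z-Y$, with $\kappa=\ell$. By (5.2) and Lemma 4.2,

$$\Big|\int\mathcal R_t(Z_t)\nu(dt)-\frac12\int\langle Y,(F+\hat F)Y\rangle d\nu\Big|\le(C\eta'+C_{\eta'}\ell)\,\ell^2\mathbb P(A).$$

Next apply Itô's formula to $Y^\top PY$ and $Y^\top R\tilde Y$. The stochastic integrals are martingales, because $\sup_t|Y_t|$ has all moments. Equations (3.2) and (3.3) give

$$d\langle Y,(P+R)Y\rangle=\{2\langle\beta,(P+R)Y\rangle-\langle Y,(F+\hat F)Y\rangle\}dt.$$

With the terminal conditions, this yields

$$\frac12\int\langle Y,(F+\hat F)Y\rangle d\nu=\int_0^T\langle\beta,(P+R)Y\rangle dt.$$

Up to the errors above, $J'-J(u)$ is therefore the left side of (5.1) with $Y$ in place of $y$. By (4.1) and Lemma 4.2, replacing $Y$ by $y$ costs at most $C\sqrt\theta\,\ell^2\mathbb P(A)$. Choose $\eta'$ small, then $\theta$ small, and use Lemma 4.1. ∎

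## 6. The proofs of the main results

In the proof of Theorem 3.4, constants may also depend on $N$. They never depend on $\varepsilon$.

For an $(\varepsilon,M)$-singular tuple, the vector

$$z(t,\alpha)=(z_i',z_i'')_{i\le N}=\big(a_iS(t;v_i),\,a_i\Delta b(t;v_i)\big)_{i\le N}$$

lies in a fixed closed ball $\mathbb B\subset\mathbb R^{2nN}$. We have $\mathcal D_t(\alpha)=\mathsf d(z(t,\alpha))$, where $\mathsf d(z)=\sum\chi_{ij}z_i'\cdot z_j''$.

Suppose that $E_1<\dots<E_N$, and that $z(t)\in\mathbb B$ stays within $\gamma$ of a point $\hat z\in\mathbb B$ on their union. Then

$$\sum_{i,j}\int_{E_i}\int_{E_j}1_{\{r<t\}}\,z_i'(t)\cdot z_j''(r)\,dr\,dt\le\frac12\sum_{i,j}\chi_{ij}|E_i||E_j|\,(\hat z_i'\cdot\hat z_j''+C\gamma).\tag{6.1}$$

**Proof of Theorem 3.4(i).** We shall fix $\gamma,\eta\in(0,1)$ below. Take $\theta$ from Lemma 5.2. Cover $\{z\in\mathbb B:\mathsf d(z)\le-\delta\}$ by finitely many open balls of radius $\gamma$ centred in that set. Cover $[0,T]$ by finitely many intervals of length at most $\theta$.

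Fix one centre $\hat z$ and one interval $I$. Let $G$ be the set of $(t,\omega)$ with $t\in I$ at which some $(\varepsilon,M)$-singular tuple satisfies $|z(t,\alpha)-\hat z|<\gamma$. The inequalities are strict, so rational weights and a countable dense set of entries suffice. Thus $G$ is progressively measurable, and we can select such a tuple $\alpha_t$ on $G$ in a progressively measurable way. The same observation shows that $L_\varepsilon$ is measurable. Put $K_t=\int_0^t1_G\,dr$.

Let $s\in I\cap(0,T)$ and $\lambda>0$, and let $A\in\mathcal F_s$ have positive probability. For $\omega\in A$, use the $i$-th weight and entry of $\alpha_t$ at the times

$$E_i=\{t\ge s:(t,\omega)\in G,\ (i-1)\lambda\le K_t-K_s<i\lambda\},\qquad1\le i\le N.$$

Put $a=0$ elsewhere. This is a perturbation of level $M$, with $\ell=N\lambda$.

Let $\mathsf p=\mathbb P(K_T-K_s\ge N\lambda\mid A)$. On the event $\{K_T-K_s\ge N\lambda\}$, every $E_i$ has measure $\lambda$, so the right side of (6.1) is at most $\lambda^2(-\delta/2+C\gamma)$. Off this event it is at most $C\lambda^2$. Moreover $\|y_t\|_{L^2}\le C\lambda\,\mathbb P(A)^{1/2}$. Dividing (5.1) by $\lambda^2\mathbb P(A)$ and using (4.1), we obtain

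$$\frac\delta2\,\mathsf p\le C_1(1-\mathsf p)+C_1\gamma+\eta N^2+\frac{N\varepsilon}\lambda+C_1\mathbb P(A)^{1/2},$$

where $C_1$ is independent of $\gamma$ and $\eta$.

Choose $\gamma$ and $\eta$ with $C_1\gamma\le\delta/16$ and $\eta N^2\le\delta/16$, and take $\lambda=16N\varepsilon/\delta$. For every $A$ of sufficiently small probability,

$$\mathsf p\le\frac{C_1+\delta/4}{C_1+\delta/2}=:1-c_0<1.$$

Since $\mathcal F_s$ is atomless, it follows that $\mathbb P(K_T-K_s\ge N\lambda\mid\mathcal F_s)\le1-c_0$.

For every $t$, we have the pathwise bound

$$K_T-K_t\le N\lambda+\int_t^T1_{\{K_T-K_s\ge N\lambda\}}1_G(s)\,ds.$$

Conditioning gives $\mathbb E[K_T-K_t\mid\mathcal F_t]\le N\lambda/c_0$.

We now use Khasminskii's argument [13]. Write $K_T^k$ as $k!$ times an integral over ordered times, and condition successively. This gives $\mathbb EK_T^k\le k!(N\lambda/c_0)^k$, and hence

$$\mathbb E\exp\big(c_0K_T/(2N\lambda)\big)\le2.$$

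Finally, $L_\varepsilon$ is at most the sum of the variables $K_T$ over all pairs $(\hat z,I)$. The number of pairs does not depend on $\varepsilon$, so convexity of the exponential completes the proof. ∎

**Proof of Theorem 3.4(ii).**

*Step 1: selection.* For each rational $r$, take a countable set of $\mathcal F_r$-measurable tuples that is dense for convergence in probability. Turn each tuple into a progressively measurable process as follows. Before time $r$, use weights $0$ and entries $u_t$. From time $r$ on, use the tuple, but set $a_i=0$ wherever (3.4) fails.

Let $t>0$. Since $\mathcal F_t=\mathcal F_{t-}$ and (3.4) is an open condition, every $\mathcal F_t$-measurable $(\varepsilon,M)$-singular tuple is an almost sure limit of values at $t$ of these processes. Along such a sequence $\mathcal C_t$ converges, by dominated convergence. Hence $\mathcal T_\varepsilon$ is measurable. Choosing the first suitable process at each time gives a progressively measurable $(\varepsilon,M)$-singular process $\alpha_t=(a_i(t),v_i(t))_i$ with $\mathcal C_t(\alpha_t)<-\delta$ on $\mathcal T_\varepsilon\setminus\{0\}$.

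*Step 2: compactness of the interaction.* Put

$$\beta_i(t)=a_i(t)\Delta b(t;v_i(t)),\qquad\kappa_i(t)=\mathbb E[a_i(t)\Sigma(t;v_i(t))].$$

The latter is a function of $\tilde\omega$, which we regard as an element of $L^2(\Omega)$. Then

$$\mathcal C_t(\alpha_t)=\mathbb E\,\mathsf d(z(t,\alpha_t))+\sum_{i,j}\chi_{ij}\langle\kappa_i(t),\beta_j(t)\rangle.\tag{6.2}$$

We can write $\kappa_i(t)=\vartheta(X_t)+R_t\beta_i(t)$, where $\vartheta$ is a deterministic function with $|\vartheta(0)|+\operatorname{Lip}\vartheta\le C$. The maps $t\mapsto X_t$ and $t\mapsto R_t$ are continuous in $L^2$, and each $R_t$ is compact. By the Arzelà–Ascoli theorem and dominated convergence, all the $\kappa_i(t)$ lie in a compact subset of $L^2$ that does not depend on $\varepsilon$.

Let $\gamma\le1/2$ and $\eta$ be parameters to be fixed below, and take $\theta$ from Lemma 5.2. Approximate the $\kappa_i(t)$ by points of a finite net, and discretize the inner products of the net points with the $\beta_j(t)$. This splits $\mathcal T_\varepsilon$ into measurable sets $E$, whose number is bounded independently of $\varepsilon$, such that $\operatorname{diam}E\le\theta$ and

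$$|\langle\kappa_i(t),\beta_j(r)\rangle-\langle\kappa_i(t'),\beta_j(r')\rangle|\le\gamma\qquad(t,r,t',r'\in E).\tag{6.3}$$

It suffices to bound $|E|$ for one such set of positive measure.

*Step 3: prediction.* Partition $\mathbb B$ into $m$ Borel cells of diameter at most $\gamma$, and choose a point $z^c$ in cell $c$. Call the cell $c_t$ that contains $z(t,\alpha_t)$ the *type* at time $t$.

Apply Lemma 2.2 to $e_t=(1_{\{c_t=c\}})_{c\le m}\in L^2(\Omega;\mathbb R^m)$, with $n_0$ so large that

$$2m^{3/2}\gamma^{-1}\big(2(N+1)/n_0\big)^{1/2}\le\gamma.$$

We obtain sets $E_0<\dots<E_N$ of measure $\lambda$. The component $f_i^c(\omega)$ is the frequency of type $c$ in $E_i$. Put

$$s=\sup E_0>0,\qquad\rho=\gamma/m,\qquad\pi_c=(1-\gamma)f_0^c+\rho.$$

The $\pi_c$ are $\mathcal F_s$-measurable and sum to $1$. Moreover,

$$\Big|\frac{f_i^cf_j^c}{\pi_c}-f_0^c\Big|\le\frac{|f_i^c-f_0^c|+|f_j^c-f_0^c|}{\rho}+2\gamma\Big(f_0^c+\frac1m\Big).$$

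By the choice of $n_0$, this gives

$$\mathbb E\sum_c\Big|\frac{f_i^cf_j^c}{\pi_c}-f_0^c\Big|\le5\gamma.\tag{6.4}$$

*Step 4: one type for each particle.* Let $(A_c)$ be an $\mathcal F_s$-measurable partition of $\Omega$. For $t\in E_i$, $1\le i\le N$, define

$$v_t=v_i(t),\qquad a_t=\rho\,a_i(t)\sum_c\frac{1_{A_c}1_{\{c_t=c\}}}{\pi_c}\in[0,1],$$

and put $a_t=0$ at other times. Apply (5.1) with $A=\Omega$ and $\ell=N\lambda$, and let the partition run through the sequence of Lemma 2.1. We estimate the three terms of (5.1).

The first term is at most $N\lambda\varepsilon$.

For the second, apply (6.1) on $A_c$, with $\hat z=z^c$, to the sets $\{t\in E_i:c_t=c\}$. These have measure $\lambda f_i^c$. Since $1_{A_c}\to\pi_c$ weakly, the upper limit of the second term is at most

$$\frac{\rho^2\lambda^2}2\sum_{i,j}\chi_{ij}\,\mathbb E\sum_c\frac{f_i^cf_j^c}{\pi_c}\big((z^c)'_i\cdot(z^c)''_j+C\gamma\big).$$

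By (6.4) and the definition of $f_0$, this is at most

$$\frac{\rho^2\lambda^2}2\Big(\frac1\lambda\int_{E_0}\mathbb E\,\mathsf d(z(t,\alpha_t))\,dt+C\gamma\Big).$$

The third term has the form $\sum_{c,c'}\mathbb E\tilde{\mathbb E}[1_{A_c}\tilde1_{A_{c'}}\Theta_{cc'}]$, with square-integrable kernels $\Theta_{cc'}$ that do not depend on the partition. Its limit is therefore obtained by replacing each $1_{A_c}$ by $\pi_c$. This replacement turns $a_t$ into $\rho\,a_i(t)$, so the limit is

$$\rho^2\sum_{i,j}\int_{E_i}\int_{E_j}1_{\{r<t\}}\langle\kappa_i(t),\beta_j(r)\rangle\,dr\,dt.$$

By (6.3), it is at most

$$\frac{\rho^2\lambda^2}2\Big(\frac1\lambda\int_{E_0}\sum_{i,j}\chi_{ij}\langle\kappa_i(t),\beta_j(t)\rangle dt+N^2\gamma\Big).$$

Adding the three bounds and using (6.2), we find

$$-\eta N^2\lambda^2\le N\lambda\varepsilon+\tfrac12\rho^2\lambda^2(-\delta+C_2\gamma),$$

where $C_2$ is independent of $\gamma$, $m$ and $\eta$.

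First fix $\gamma$ with $C_2\gamma\le\delta/2$. This determines $m$, $\rho$ and $n_0$. Then take $\eta=\rho^2\delta/(8N^2)$, which determines $\theta$. We conclude that $\lambda\le8N\varepsilon/(\rho^2\delta)$. Hence $|E|\le(N+1)^{n_0}\lambda\le C\varepsilon$.

*Step 5: bounded $U$.* In this case the integrands in $\mathcal C_t$ are dominated, uniformly in $t$ and $\alpha$, by one integrable variable on $\Omega\times\tilde\Omega$. For large $M$, multiplying all weights by $1\{2\sup_U|v|+\Lambda_t<M\}$ therefore changes $\mathcal C_t$ by less than $\delta/2$. The case $(\infty,\delta)$ follows from the case $(M,\delta/2)$. ∎

**Proof of Corollary 3.5.** In (5.1), replace $a$ and $\ell$ by $\rho a$ and $\rho\ell$, divide by $\rho$, and let $\rho\to0$. This gives $\mathbb E\int a_t\Delta H(t;v_t)dt\ge0$. Take $v$ from a countable dense subset of $U$, and let $a$ be the indicator of

$$\{s\le t\le s+\theta,\ \Delta H(t;v)<0,\ |v|+|u_t|+\Lambda_t<M\}.$$

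Varying $s$, $v$ and $M$ recovers the first-order principle of [2].

Now let $\varepsilon\to0$ in Theorem 3.4, take the union of the resulting null sets over integers $N$, $M$ and $1/\delta$, and use Fubini's theorem. For the second assertion, truncate the weights at level $M$ and let $M\to\infty$, using dominated convergence. ∎

For the rest of the proofs, assume Hypothesis 3.2. For nonempty closed $V\subset U$, put

$$\Gamma^V_t=\min_Vg_t-\min_Ug_t.$$

This process is continuous and nonnegative. It vanishes exactly when $V$ meets $U_t$.

**Lemma 6.1.** *There is a continuous function $\psi$, with $\psi(s)-\psi(t)\ge s-t$ for $t\le s$, such that for every $V$,*

$$\mathbb E\big[\Gamma^V_s1_{\{\Gamma^V_t=0\}}\big]\le\psi(s)-\psi(t)\qquad(t\le s).\tag{6.5}$$

*For stopping times $\tau_1\le\tau'_1\le\dots\le\tau_k\le\tau_k'\le T$,*

$$\mathbb E\sum_{i\le k}(\Gamma^V_{\tau_i'}-\Gamma^V_{\tau_i})\le\psi(T)-\psi(0).\tag{6.6}$$

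*Proof.* Since $U$ is compact, $\sup_t|X_t|$ has all moments. Let $\phi$ be $h$ or a component of $b$. By Itô's formula along a flow of laws [3, Proposition 5.102], the process $\phi(t,X_t,\mu_t,v)$ has diffusion coefficient $\phi_x\sigma(t)$ and drift

$$\partial_t\phi+\phi_xb(t)+\tfrac12\operatorname{tr}(\phi_{xx}\sigma\sigma^\top(t))+\tilde{\mathbb E}\big[\phi_\mu\tilde b(t)+\tfrac12\operatorname{tr}(\phi_{y\mu}\tilde\sigma\tilde\sigma^\top(t))\big].$$

Both are bounded by $C(1+|X_t|^2)$. By (3.1), the drift and diffusion coefficient of $g_t(v)$ are then bounded, uniformly in $v$, by

$$\xi_t=C(1+|X_t|^2)(1+|p_t|+|q_t|+\mathbb E|q_t|).$$

Since $\mathbb E(\int_0^T\xi^2dt)^{1/2}<\infty$, each process $g_t(v)-\int_0^t\xi\,dr$ is a supermartingale. Also $\sup_{t,v}|g_t(v)|$ is integrable. Taking the infimum over a countable dense subset of $V$ shows that

$$G^V_t=\min_Vg_t-\int_0^t\xi\,dr$$

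is a continuous supermartingale.

Put $\psi(t)=t-\mathbb EG^U_t$. We have $\Gamma^V=G^V-G^U$. The increments of $G^V$ have nonpositive conditional means, and those of $-G^U$ have nonnegative conditional means. This gives (6.5), and optional stopping gives (6.6). ∎

**Proof of Theorem 3.2(i).** Let $\mathcal V$ be the family of closed balls of $U$ with rational radii and centres in a countable dense set. For $V_1,\dots,V_k\in\mathcal V$, put $\Gamma=\sum_j\Gamma^{V_j}$.

Starting from $\tau_0'=0$, let $\tau_i$ be the first zero of $\Gamma$ from time $\tau'_{i-1}$ on, and let $\tau'_i$ be the next time at which $\Gamma=\varepsilon$. Cap all these times at $T$. Let $n_\varepsilon$ be the number of completed passages from $0$ to $\varepsilon$. By (6.6), $\mathbb En_\varepsilon\le C/\varepsilon$.

Theorem 3.4(i) gives $\mathbb EL_\varepsilon\le C\varepsilon$. Hence $\mathbb E[((n_\varepsilon+1)L_\varepsilon)^{1/2}]\le C$ for $\varepsilon\le1$. By Fatou's lemma, along $\varepsilon=2^{-j}$,

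$$\liminf\,(n_\varepsilon+1)L_\varepsilon<\infty\quad\text{and}\quad L_\varepsilon\to0\qquad\text{a.s.}\tag{6.7}$$

Fix $\omega$ such that (6.7) holds for all finite families in $\mathcal V$ and all integers $N$, $M$, $1/\delta$. We also require that $u_r\in U_r$ for almost every $r$. Take an integer $M>\Lambda_T+2\max_U|v|$. Let $\mathcal E(\omega)$ be the set of times at which the conclusion of (i) fails.

Let $t\in\mathcal E(\omega)$. By compactness of $U_t$, there are finitely many tuples $\alpha^1,\dots,\alpha^m$ with entries in $U_t$, and a number $\delta$ with $1/\delta$ an integer, such that

$$\min_j\mathcal D^w_t(\alpha^j)<-2\delta\quad\text{for all }w\in U_t.$$

After adding zero weights, the tuples have a common length $N$.

The form $\mathcal D^w_r(\alpha)$ is continuous in $(r,w,\alpha)$, and $r\mapsto U_r$ is upper semicontinuous. We can therefore choose an interval $I\ni t$ with rational endpoints, and balls $V_1,\dots,V_k\in\mathcal V$ containing the respective entries, with the following property. The minimum above remains below $-\delta$ for $r\in I\cap[0,T]$ and $w\in U_r$, however the entries are moved within their balls.

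For this family, $\Gamma_t=0$. Suppose that $r\in I$, $u_r\in U_r$ and $\Gamma_r<\varepsilon$. Then every $V_j$ contains a point $v$ with $\Delta H(r;v)<\varepsilon$, so the time $r$ is counted in $L_\varepsilon$. Therefore

$$|\{r\in I:\Gamma_r<\varepsilon\}|\le L_\varepsilon.$$

The zeros of $\Gamma$ in $I$ are covered by the intervals $I\cap[\tau_i,\tau_i']$, $i\le n_\varepsilon+1$. Their total length is at most $L_\varepsilon$, so

$$\sum_i|I\cap[\tau_i,\tau_i']|^{1/2}\le\big((n_\varepsilon+1)L_\varepsilon\big)^{1/2}.$$

By (6.7), this zero set has finite $\mathcal H^{1/2}$-measure. There are only countably many choices of $I$ and of the family, and the corresponding zero sets cover $\mathcal E(\omega)$. Sharpness is proved in Remark 1. ∎

**Proof of Theorem 3.2(ii).** For $k\ge1$, let $\mathcal T^k_\varepsilon$ be the union of $[0,T]\setminus I_0$ and the set $\mathcal T_\varepsilon$ with $N=k$, $M=\infty$, $\delta=1/k$. Then $|\mathcal T^k_\varepsilon|\le C_k\varepsilon$. Let $\mathcal E_k$ consist of the times $t$ such that

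$$\{s\in[t,T]:\psi(s)-\psi(t)\le\varepsilon/k\}\subset\mathcal T^k_\varepsilon\quad\text{for every }\varepsilon\in(0,1].$$

Divide $[0,T]$ into at most $Ck/\varepsilon$ closed intervals, on each of which $\psi$ increases by at most $\varepsilon/k$. In each interval $I$ that meets $\mathcal E_k$, keep the part from $\inf(I\cap\mathcal E_k)$ on. These parts cover $\mathcal E_k$, and their interiors are disjoint subsets of $\mathcal T^k_\varepsilon$. The sum of the square roots of their lengths is thus at most $(Ck\,C_k)^{1/2}$. Hence $\mathcal H^{1/2}(\mathcal E_k)<\infty$. Set $\mathcal E'=\bigcup_k\mathcal E_k$.

Fix $t\notin\mathcal E'$. For each $k$, there are $\varepsilon_k\le1$ and $s_k\ge t$ with

$$s_k\notin\mathcal T^k_{\varepsilon_k},\qquad\psi(s_k)-\psi(t)\le\varepsilon_k/k.$$

In particular, $s_k\to t$ and $u_{s_k}\in U_{s_k}$ almost surely. Put $O_k=\{v:\Delta H(s_k;v)<\varepsilon_k\}$. For every closed $V$, (6.5) gives

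$$\mathbb P(V\cap U_t\ne\emptyset,\ V\cap O_k=\emptyset)\le1/k.$$

Covering $U$ by finitely many small closed sets, we deduce that

$$\sup_{v\in U_t}\operatorname{dist}(v,O_k)\to0\quad\text{in probability}.\tag{6.8}$$

By compactness of Young measures on $U$, there is an $\mathcal F_t$-measurable probability kernel $\mathfrak m$ such that, along a subsequence,

$$\mathbb Ef(\omega,u_{s_k})\to\int f\,d(\mathbb P\otimes\mathfrak m)\quad\text{for all }f\in L^1(\Omega,\mathcal F_t;C(U)).\tag{6.9}$$

Take $f=g_t-\min_Ug_t$. Since $\mathbb E\sup_U|g_{s_k}-g_t|\to0$, the limit is zero. Thus $\mathfrak m$ is a randomized minimizer.

Call a Borel set $V\subset U$ a continuity set if its boundary is null for the second marginal of $\mathbb P\otimes\mathfrak m$. Convergence in (6.9) persists after multiplication by the indicator of such a set. It also holds for two independent copies, because finite sums of products are dense in $L^1(\Omega\times\tilde\Omega;C(U\times U))$.

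Let $\alpha$ be a tuple as in the statement. Approximate it in $\mathbb P\otimes\mathfrak m$-measure by tuples $\alpha'$ with entries in $U$ that are constant on the sets of a finite partition into rectangles $A\times V$, where $A\in\mathcal F_t$ and $V$ is a continuity set.

The integrands defining $\mathcal C$ are continuous in time and in all control values, and they have an integrable bound. So, for each such $\alpha'$,

$$\mathcal C_{s_k}(\alpha'(\cdot,u_{s_k}))\to\mathcal C^{\mathfrak m}_t(\alpha').$$

By (6.8) and (6.9),

$$\limsup_k\mathbb E\operatorname{dist}(v_i'(\cdot,u_{s_k}),O_k)\le\int|v_i'-v_i|\,d(\mathbb P\otimes\mathfrak m).$$

Move each entry of $\alpha'(\cdot,u_{s_k})$ into $O_k$, by at most its distance to $O_k$ plus $1/k$. Since $O_k$ is open in $U$, this can be done $\mathcal F_{s_k}$-measurably with points from a countable dense set. Once $k$ exceeds the length of $\alpha$, the resulting tuple satisfies $\mathcal C_{s_k}\ge-1/k$, because $s_k\notin\mathcal T^k_{\varepsilon_k}$.

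The same continuity and domination show that the forms $\mathcal C_s$ and $\mathcal C^{\mathfrak m}_t$ are uniformly continuous in the tuple for convergence in measure, uniformly in $s$. Let $k\to\infty$ and then $\alpha'\to\alpha$. We obtain $\mathcal C^{\mathfrak m}_t(\alpha)\ge0$. ∎

**Remark 1 (the dimension 1/2 is attained).** We return to Example 1.2, with $\operatorname{sgn}0=1$. For any control $v$, the process $B'=\int\operatorname{sgn}(X^v)dB$ is a Brownian motion. Tanaka's formula and Skorokhod's lemma give

$$|X^v_T|=\max_{s\le T}\Big(B'_T-B'_s+\int_s^Tv_r\operatorname{sgn}X^v_r\,dr\Big)\le\max_{s\le T}(B'_T-B'_s+T-s).$$

Equality holds for $u=\operatorname{sgn}X$, whose state equation has a unique strong solution [20]. Hence $u$ is optimal.

Here $p_t=-\mathbb E[X_T\mid\mathcal F_t]$ and $P=-1$. By symmetry and the strong Markov property, $p$ vanishes at the first zero of $X$ after each rational time. By continuity, it vanishes at every zero of $X$. At those times $U_t=U$, and $\mathcal D^w_t((1,-w))=-4$ for both values of $w$. So $\mathcal E(\omega)$ must contain the zero set of $X$. By Girsanov's theorem, this set has the dimension of the Brownian zero set, namely $1/2$.

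We do not know whether the dimension bound in Theorem 3.2(ii) is attained.

**Remark 2 (the pathwise estimate is sharp).** Let $U$ be bounded. Apply Theorem 3.4(i) and the Borel–Cantelli lemma along $\varepsilon=2^{-j}$, for every integer $M$. For $M=\infty$, this gives

$$\limsup_{\varepsilon\to0}\frac{L_\varepsilon}{\varepsilon\log\log(1/\varepsilon)}<\infty\quad\text{a.s.}\tag{6.10}$$

To see that the limit can be positive, take $d=3$, $U=\{0,1\}$ and the state $(X,B)$, with $dX=v\,dt$ and $X_0=0$. Let

$$J(v)=\mathbb E\int_0^Tv_t(30|B_t|^2-X_t)\,dt.$$

For $x>0$, the function $f(x,y)=2x^{5/2}(x+2|y|^2)^{-1/2}$ satisfies $f_x\le5x$ and

$$\tfrac12\operatorname{tr}f_{yy}=-6x(1+2|y|^2/x)^{-5/2}\le\min(0,\,30|y|^2-6x).$$

Hence $vf_x+\frac12\operatorname{tr}f_{yy}\le v(30|y|^2-x)$ for $v\in U$. Itô's formula for $f(X+\kappa,B)$ gives $J(v)\ge-2\kappa^2$ for every $\kappa>0$. So $u=0$ is optimal.

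The adjoint processes vanish, $\Delta H(t;1)=30|B_t|^2$, and $\mathcal D_t((1,1))=-1$. For $N=1$ and $\delta<1$, the variable $L_\varepsilon$ is therefore the time spent by $B$ in the ball of radius $\sqrt{\varepsilon/30}$. By the Ciesielski–Taylor theorem [5], the upper limit in (6.10) is a positive constant.

Consequently, in Theorem 3.4(i) one can replace neither $\varepsilon$ by $o(\varepsilon)$ nor $e^x$ by $e^{x^r}$ with $r>1$. Either change would make this upper limit zero.

**Remark 3 (the two-particle estimate).** Let $U=\{0,1\}$, $dX=v\,dt$, $X_0=0$ and

$$J(v)=\mathbb E\int_0^Ttv_t\,dt-\tfrac12(\mathbb EX_T)^2.$$

Since $0\le\mathbb Ev_t\le1$, we have $J\ge0$, and $u=0$ is optimal. Here $p=P=0$, $R=-1$ and $\Delta H(t;1)=t$. Thus $\mathcal D_t\equiv0$, while $\mathcal C_t((1,1))=-1$. For $N=1$, $M=\infty$, $\delta<1$ and $\varepsilon\le T$, we get $\mathcal T_\varepsilon=[0,\varepsilon)$. So the rate in Theorem 3.4(ii) is sharp, and the two-particle form detects violations that the pathwise form misses.

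No such rate holds for general systems in a Hilbert space. Let $g$ be bounded, continuous and positive on $(0,T]$. Partition $(0,T]$ into intervals $I_k$ with $|I_k|\le\inf_{I_k}g$, and let $(e_k)$ be orthonormal. Consider $\dot x=ve_k$ on $I_k$, with $x(0)=0$, $v\in\{0,1\}$ and cost $\int gv\,dt-\frac12|x(T)|^2$.

With $m_k=\int_{I_k}v$, the cost is at least $\sum_k(|I_k|m_k-\frac12m_k^2)\ge0$. Hence $u=0$ is optimal. The Hamiltonian gap is $g(t)$, and the second-order form equals $-1$ at every $t>0$. Yet $|\{g<\varepsilon\}|$ can tend to zero arbitrarily slowly.

## References

[1] S. Boukaf, F. Korichi, M. Hafayed and M. Palanisamy, On pointwise second-order maximum principle for optimal stochastic controls of general mean-field type, *Asian J. Control* 26 (2024).

[2] R. Buckdahn, J. Li and J. Ma, A stochastic maximum principle for general mean-field systems, *Appl. Math. Optim.* 74 (2016).

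[3] R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I*, Springer, 2018.

[4] E. Casas, D. Wachsmuth and G. Wachsmuth, Second-order analysis and numerical approximation for bang-bang bilinear control problems, *SIAM J. Control Optim.* 56 (2018).

[5] Z. Ciesielski and S. J. Taylor, First passage times and sojourn times for Brownian motion in space and the exact Hausdorff measure of the sample path, *Trans. Amer. Math. Soc.* 103 (1962).

[6] A. Drucker, High-confidence predictions under adversarial uncertainty, *ACM Trans. Comput. Theory* 5 (2013).

[7] A. Dvoretzky, A. Wald and J. Wolfowitz, Relations among certain ranges of vector measures, *Pacific J. Math.* 1 (1951).

[8] L. Ferreri, I. Mazari-Fouquer and R. Prunier, Unstable free boundary problems in optimal control theory: existence and regularity, arXiv:2605.00694.

[9] H. Frankowska, H. Zhang and X. Zhang, First and second order necessary conditions for stochastic optimal controls, *J. Differential Equations* 262 (2017).

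[10] R. Gabasov and F. M. Kirillova, High order necessary conditions for optimality, *SIAM J. Control* 10 (1972).

[11] H. Guo and J. Xiong, A second-order stochastic maximum principle for generalized mean-field singular control problem, arXiv:1704.08002.

[12] T. Hao and Q. Meng, Singular optimal control problems with recursive utilities of mean-field type, *Asian J. Control* 23 (2021).

[13] R. Z. Khasminskii, On positive solutions of the equation $\mathfrak Au+Vu=0$, *Theory Probab. Appl.* 4 (1959).

[14] H. Lou, Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure, arXiv:1008.1020.

[15] S. Peng, A general stochastic maximum principle for optimal control problems, *SIAM J. Control Optim.* 28 (1990).

[16] M. Qiao and G. Valiant, A theory of selective prediction, arXiv:1902.04256.

[17] J. B. Spille and W. Stannat, A novel approach to Peng's maximum principle for McKean–Vlasov stochastic differential equations, arXiv:2602.12006.

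[18] S. Tang, A second-order maximum principle for singular optimal stochastic controls, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).

[19] H. Zhang and X. Zhang, Pointwise second-order necessary conditions for stochastic optimal controls, Parts I and II, arXiv:1409.2783 and arXiv:1509.07995.

[20] A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, *Math. USSR-Sb.* 22 (1974).
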